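# Debiasing Social Wisdom with Weights That Sum to One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Das, Gollapudi, Panigrahy and Salek estimate the average innate opinion of a social network by sampling the opinions expressed at equilibrium. For non-negative debiasing weights, their main theorem gives a sample size of order $\frac{1}{H_\alpha\epsilon^2}\log(1/\delta)$ and calls it optimal. Here $H_\alpha\le 1$ is the harmonic mean of the conformity parameters, which they treat as a constant.

We give a short, self-contained proof, after correcting one subscript in the weights, without which the theorem is false. A unanimous crowd never changes its mind, so the weights sum to one and the estimator is an ordinary sample mean. For non-negative weights and opinions in $[-1,1]$, it follows that $O(\epsilon^{-2}\log(1/\delta))$ samples suffice, with no dependence on $H_\alpha$. For small $\epsilon$ and $\delta$ and large networks, this is optimal in the worst case among all sampling algorithms, at every value of $H_\alpha$.

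**Keywords:** Friedkin–Johnsen model, innate opinions, sample complexity

## 1. INTRODUCTION

A poll of people who talk to one another records what they say after the conversation. The pollster may want to know what they thought before it, since social influence can make a crowd less informative [9]. Das et al. [3] address this with INFLUENCESAMPLING. The algorithm polls node $i$ with probability proportional to $|c_i|$, where the weight $c_i$ depends on the graph and on the conformity parameters. Their Theorem 6 states that, for non-negative weights, $\Theta(\frac{1}{H_\alpha\epsilon^2}\log(1/\delta))$ samples give error below $\epsilon$ with probability $1-\delta$, and that this number is optimal up to constant factors.

Their argument locates the eigenvalues of the equilibrium system, inverts it, and builds a rescaled estimator. It then proves the estimator unbiased, bounds the scale $\ell=\sum_i|c_i|$ by $1/H_\alpha$, and applies Hoeffding's inequality. Since that inequality involves $\ell^2$, the argument yields a factor $1/H_\alpha^2$ in place of the stated $1/H_\alpha$. For optimality it refers to a textbook.

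Our simplification is that $\ell$ does not have to be bounded. Under the hypothesis of the theorem it equals $1$, as one sees by giving everybody the same opinion.

Two points about the statement must be settled first. The weights printed in [3] contain a wrong subscript, and we use the weights that the matrix identity in [3] actually gives. Also, the discussion after Theorem 6 of [3] counts $1/H_\alpha$ as a constant factor, and we prove optimality in that sense. If $H_\alpha$ may tend to zero, a lower bound proportional to $1/H_\alpha$ is false.

**Contributions of this study**

- For non-negative weights and opinions in $[-1,1]$, we derive the upper bound from one identity, used twice, and a standard tail estimate that we prove. The argument needs no eigenvalues, matrix inverse, rescaling or harmonic mean, and it removes the factor $1/H_\alpha$ (Section 4).
- For $\epsilon\le1/4$, $\delta\le 1/16$ and sufficiently large networks, we prove a matching worst-case lower bound that covers adaptive algorithms (Section 4).
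- We show that the correction loses nothing. On each network, either the printed weights equal ours or the printed guarantee fails (Section 5).

## 2. RELATED WORK

The opinion model is that of Friedkin and Johnsen [4]. The algorithm, and the idea of writing the innate average as a linear function of the expressed opinions, are due to Das et al. [3]. That averaging dynamics preserve unanimity is classical. Our contribution is to use this fact in the analysis of their algorithm. We know of no other proof of their theorem for general conformity parameters.

The closest later result is by Neumann, Dong and Peng [10]. They estimate the average opinion from $O(\epsilon^{-2}\log(1/\delta))$ samples in a model that, on unweighted graphs, is the case $\alpha_i=1/(1+d_i)$. In that case the innate and expressed averages coincide, as shown by Gionis, Terzi and Tsaparas [5], so uniform sampling is enough. This conservation law fails for general parameters [11], and Lemma 1 below can be read as its weighted form.

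Our probabilistic tools are not new. Lemma 2 is a weak form of Hoeffding's inequality [6], with the usual exponential moment proof [8]. The lower bound for estimating an average from queries is due to Canetti, Even and Goldreich [2]. We prove the case we need by Le Cam's two-point method [7] with the Hellinger affinity, an approach applied to sampling algorithms by Bar-Yossef, Kumar and Sivakumar [1].

## 3. OPINION MODEL

Let $G$ be an undirected graph on $\{1,\dots,n\}$ in which node $i$ has neighborhood $N(i)$ and degree $d_i\ge1$. Node $i$ has an innate opinion $Y_i(0)$ and a conformity parameter $\alpha_i\in(0,1]$. A *network* is a graph together with these parameters. We write

$$\bar Y^0=\frac1n\sum_i Y_i(0),\qquad H_\alpha=\frac{n}{\sum_i 1/\alpha_i}\le 1 .$$

Expressed opinions evolve by

$$Y_i(t+1)=\alpha_iY_i(0)+\frac{1-\alpha_i}{d_i}\sum_{j\in N(i)}Y_j(t).$$

As in [3], this update contracts the maximum norm, by the factor $1-\min_i\alpha_i$. The opinions therefore converge to the unique solution of

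$$Y_i^*=\alpha_iY_i(0)+\frac{1-\alpha_i}{d_i}\sum_{j\in N(i)}Y_j^*. \tag{1}$$

An algorithm knows the network, and one sample reveals $Y_i^*$ at a node of its choice. An additive error bound needs a scale, and we assume $|Y_i^*|\le1$. This holds whenever the innate opinions lie in $[-1,1]$, because every update is a convex combination. The proof in [3] implicitly uses the same scale, and it also takes the observed opinions to be at equilibrium.

## 4. ESTIMATING THE AVERAGE INNATE OPINION

### 4.1 Influence Sampling

Define the weights

$$c_i=\frac1n\left(\frac1{\alpha_i}-\sum_{j\in N(i)}\frac{1-\alpha_j}{\alpha_j\,d_j}\right). \tag{2}$$

**Lemma 1** *We have $\sum_i c_iY_i^*=\bar Y^0$ and $\sum_i c_i=1$.*

*Proof.* By (1),

$$Y_j(0)=\frac{Y_j^*}{\alpha_j}-\frac{1-\alpha_j}{\alpha_jd_j}\sum_{i\in N(j)}Y_i^*.$$

Average over $j$. The coefficient of $Y_i^*$ is $c_i$, which proves the first identity. Now apply it to the unanimous crowd $Y_i(0)=Y_i^*=1$, which satisfies (1). This gives the second. ∎

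Non-negative weights thus already form a probability distribution. The normalization, scale factor and signs in Algorithm 3 of [3] all drop out, leaving the following.

---

**Algorithm 1** INFLUENCESAMPLING, for non-negative weights

1. Draw nodes $i_1,\dots,i_r$ independently, taking node $i$ with probability $c_i$.
2. Output $\hat Y^0=\frac1r\sum_{k=1}^r Y^*_{i_k}$.

---

### 4.2 The Number of Samples

Fix $\epsilon,\delta\in(0,1)$ and put

$$R=\frac{4}{\epsilon^2}\ln\frac2\delta .$$

**Lemma 2** *Let $X_1,\dots,X_r\in[-1,1]$ be independent with common mean $\mu$. If $r\ge R$, then $|\frac1r\sum_kX_k-\mu|<\epsilon$ with probability at least $1-\delta$.*

*Proof.* Let $Z_k=\frac\epsilon2(X_k-\mu)$, so that $|Z_k|\le1$, $E[Z_k]=0$ and $E[Z_k^2]\le\epsilon^2/4$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $E[e^{Z_k}]\le e^{\epsilon^2/4}$. Markov's inequality gives

$$\Pr\Big[\sum_kZ_k\ge r\epsilon^2/2\Big]\le e^{r\epsilon^2/4-r\epsilon^2/2}\le\delta/2 .$$

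The same bound holds for $-Z_k$. ∎

**Theorem 3**

*(a) Suppose that $c_i\ge0$ and $|Y_i^*|\le1$ for all $i$. With any $r\ge R$ samples,* INFLUENCESAMPLING *satisfies $|\hat Y^0-\bar Y^0|<\epsilon$ with probability at least $1-\delta$.*

*(b) Let $\epsilon\le1/4$, $\delta\le1/16$ and $h\in(0,1]$, and let $n\ge2R$ be even. There is an $n$-node network with $H_\alpha=h$ and all $c_i>0$ on which the following holds. If an algorithm, possibly randomized and adaptive, takes at most $r$ samples and meets the guarantee in (a) for all innate opinions in $[-1,1]$, then*

$$r\ge\frac{1}{24\epsilon^2}\ln\frac1\delta .$$

*Proof.* (a) The sampled opinions are independent, lie in $[-1,1]$, and have mean $\bar Y^0$ by Lemma 1. Apply Lemma 2.

(b) Take $n/2$ disjoint edges and set every $\alpha_i=h$, so that $c_i=1/n$. Give both ends of each edge the same innate opinion, $+1$ or $-1$. No opinion ever changes, so a sample reveals the sign of one edge, and $\bar Y^0$ is the average of the edge signs. If $r>n/2$, then $r>R$ and we are done. Otherwise we may assume that the algorithm reads exactly $r$ distinct edges, by skipping repeated samples and adding unused ones.

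Under $P_+$ let the edge signs be independent with mean $2\epsilon$, and under $P_-$ with mean $-2\epsilon$. Lemma 2, applied to all $n/2$ signs, puts $\bar Y^0$ at distance less than $\epsilon$ from this mean, except with probability $\delta$. The output therefore has the sign of the mean, except with probability $2\delta$. Hence

$$P_+(\text{output}\le0)+P_-(\text{output}>0)\le4\delta .$$

By averaging, we can fix the algorithm's coins so that this still holds.

The output now depends only on the string $a\in\{\pm1\}^r$ of answers. Let $A$ be the set of strings with positive output. Each answer comes from a new edge, so $P_\pm(a)=\prod_k\frac{1\pm2\epsilon a_k}{2}$. In particular, $P_+(a)P_-(a)=4^{-r}(1-4\epsilon^2)^r$ for every $a$. Cauchy–Schwarz on $A$ and on its complement gives

$$(1-4\epsilon^2)^{r/2}=\sum_a\sqrt{P_+(a)P_-(a)}\le\sqrt{P_-(A)}+\sqrt{P_+(A^c)}\le\sqrt{8\delta}.$$

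In the given ranges, $1-4\epsilon^2\ge e^{-6\epsilon^2}$ and $8\delta\le\delta^{1/4}$. Thus $e^{-6\epsilon^2r}\le\delta^{1/4}$, which is the claim. ∎

This proves Theorem 6 of [3] for the weights (2). For $\delta\le1/2$ we have $\frac{8}{H_\alpha\epsilon^2}\ln(1/\delta)\ge R$, so (a) gives the stated sample size with an absolute constant. Part (b) gives its optimality for each fixed $H_\alpha$. Note also that $R$ is the number of samples that Lemma 2 prescribes for a pollster who can read the innate opinions directly.

**Remark 4** *Negative weights take only one more line. Summing the absolute values of the terms in (2) gives*

$$1\le\ell=\sum_i|c_i|\le\frac1n\sum_i\frac1{\alpha_i}+\frac1n\sum_j\frac{1-\alpha_j}{\alpha_j}=\frac2{H_\alpha}-1 .$$

*Following [3], draw $i$ with probability $|c_i|/\ell$ and average the values $\ell\,\mathrm{sgn}(c_i)Y_i^*$, whose mean is $\bar Y^0$. If $|Y_i^*|\le 1$, Lemma 2 with accuracy $\epsilon/\ell$ shows that $r\ge\ell^2R$ samples suffice. Unlike the bound in Remark 7 of [3], this one does not involve the degrees.*

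## 5. EXAMPLES

We now justify the two points made in the introduction. Nothing in this section is used in the proof above.

### 5.1 The Printed Weights

Lemma 4 of [3] sets out to expand $\frac1n\mathbf 1^T\alpha_D^{-1}(I-M)\mathbf Y^*$, which in its notation is the average computed in Lemma 1. The coefficients it prints are

$$\tilde c_i=\frac1n\left(\frac1{\alpha_i}-\sum_{j\in N(i)}\frac{1-\alpha_j}{\alpha_i\,d_j}\right),$$

with $\alpha_i$ in the last denominator where (2) has $\alpha_j$.

The difference matters. On a single edge with $(\alpha_1,\alpha_2)=(1,\frac12)$, we get $c=(0,1)$ and $\tilde c=(\frac14,1)$. The printed weights are positive, yet if both innate opinions are $1$ the printed algorithm always outputs $5/4$.

In fact the printed guarantee fails on every network where $\tilde c_k\ne c_k$ for some $k$. Set $Y_k^*=\eta>0$ and $Y_i^*=0$ for $i\neq k$, and solve (1) for the innate opinions. They lie in $[-1,1]$ when $\eta$ is small, and their average is $\eta c_k$. By the law of large numbers, the printed estimator converges to $\eta\tilde c_k$. The guarantee therefore fails for $\epsilon<\eta|\tilde c_k-c_k|$ and small $\delta$. So Theorem 3(a) covers every network on which the printed hypothesis and guarantee both hold.

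### 5.2 The Meaning of Optimality

On a regular graph with every $\alpha_i=h$, both formulas give the weights $1/n$. Here $R$ samples suffice however small $H_\alpha=h$ is. More generally, Theorem 3(a) rules out any lower bound proportional to $1/H_\alpha$ for non-negative weights.

Optimality must also refer to the worst case over networks. Consider a star whose leaves have $\alpha_i=1$ and whose center has $\alpha_i=1/n$. Both sets of weights are non-negative and $H_\alpha>1/2$. The center expresses exactly $\bar Y^0$, so one sample is enough.

## 6. CONCLUSIONS

The identity that debiases a crowd also applies to a unanimous one, so its weights sum to one. When they are non-negative, INFLUENCESAMPLING is a plain sample mean. For bounded opinions, its worst-case sample complexity is then that of estimating the bias of a coin, whatever the value of $H_\alpha$. We have not determined here whether the bound in Remark 4 for negative weights is tight.

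## 7. REFERENCES

[1] Z. Bar-Yossef, R. Kumar, and D. Sivakumar. Sampling algorithms: lower bounds and applications. In *Proc. 33rd ACM Symp. on Theory of Computing*, 2001.

[2] R. Canetti, G. Even, and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters*, 53:17–25, 1995.

[3] A. Das, S. Gollapudi, R. Panigrahy, and M. Salek. Debiasing social wisdom. In *Proc. 19th Intl. Conf. on Knowledge Discovery and Data Mining*, 2013.

[4] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *J. Mathematical Sociology*, 15(3-4):193–205, 1990.

[5] A. Gionis, E. Terzi, and P. Tsaparas. Opinion maximization in social networks. In *Proc. SIAM Intl. Conf. on Data Mining*, 2013.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58:13–30, 1963.

[7] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

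[8] R. Motwani and P. Raghavan. *Randomized Algorithms*. Cambridge University Press, 1995.

[9] J. Lorenz, H. Rauhut, F. Schweitzer, and D. Helbing. How social influence can undermine the wisdom of crowd effect. *Proc. Natl. Acad. Sci. USA*, 108(22), 2011.

[10] S. Neumann, Y. Dong, and P. Peng. Sublinear-time opinion estimation in the Friedkin–Johnsen model. arXiv:2404.16464, 2024.

[11] W. Xu, L. Zhu, J. Guan, Z. Zhang, and Z. Zhang. Effects of stubbornness on opinion dynamics. arXiv:2208.04160, 2022.
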